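# The convergence rate of the fixed-time maximal spectral radius of positive bilinear control systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum principles for a positive bilinear control system (PBCS) describe the controls that maximize the spectral radius of the transition matrix at a fixed final time $T$. We ask how much of the maximal exponential growth rate is lost by fixing $T$. We show that the loss is $o(1/T)$ for every PBCS, and $O(1/T^2)$ if some periodic control attains the maximal rate. Both estimates are sharp. In particular, for every function $\varepsilon(T)\to0$ there is a single-input PBCS, in a fixed (large) dimension, such that for arbitrarily large $T$ every control of period at most $T$ loses at least $\varepsilon(T)/T$. Thus the superpolynomial convergence known for finitely many matrices in discrete time fails in continuous time, already for two Metzler matrices.

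## I. Introduction

Consider the bilinear control system
$$\dot x=(A+uB)x,\qquad u\in\mathcal U, \tag{1}$$
where $x(t)\in\mathbb R^n$ and $\mathcal U$ consists of the measurable functions with values in $[-1,1]$. It is the relaxation of a switched system with the two modes $A\pm B$. We assume that both modes are Metzler, and call (1) a *positive bilinear control system* (PBCS).

Write $C(T,u)$ for the transition matrix on $[0,T]$ and $\rho(\cdot)$ for the spectral radius. Let
$$\rho_T(A,B):=\max_{u\in\mathcal U}\rho(C(T,u))^{1/T},\qquad \rho(A,B):=\limsup_{T\to\infty}\rho_T(A,B).$$
The PBCS is globally asymptotically stable (GAS) exactly when $\rho(A,B)<1$ [1, Thm. 1]. This leads to the following problem.

**Problem 1.** Given $T>0$, maximize $\rho(C(T,u))$ over $u\in\mathcal U$.

Fainshil and Margaliot [2] found a first-order maximum principle for Problem 1, and Hochma and Margaliot [1] found high-order ones. In both papers $T$ is arbitrary and the variations keep it fixed. Stability, however, depends on the limit $T\to\infty$. The price of fixing $T$ is the *gap*
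$$\Delta(T):=\log\rho(A,B)-\log\rho_T(A,B).$$
Repeating a control periodically shows that $0\le\Delta(kT)\le\Delta(T)$ for all integers $k\ge1$. Our question is: *how fast does $\Delta(T)$ tend to zero?*

### A. Earlier work

That spectral radii recover the maximal growth rate is the Berger–Wang theorem [3]; see [4] for continuous time. An inequality of Bochi [5], applied to the set of transition matrices at a suitable time, gives
$$\inf_{t\le T}\Delta(t)=O(1/T).$$
For a finite set of matrices in discrete time, Morris [6] proved that the corresponding quantity is $O(T^{-r})$ for every $r$. His proof uses a closing lemma of Bressaud and Quas [7], and was extended to fiber-bunched cocycles in [8].

In continuous time, the gap of a planar positive system vanishes identically [9]. Periodic switching laws suffice to decide stability in dimension three [10], but not in general [11]. These results do not estimate the gap when it is nonzero.

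We show that the sharp general estimate is $\Delta(T)=o(1/T)$. Section II states the results, and Section III proves them.

## II. Main results

### A. Upper bounds

Let $D(T):=T\Delta(T)$ and
$$\kappa:=\log\rho(A,B)-\min_{i,\pm}(A\pm B)_{ii}.$$
Our first result is a second-order estimate for dilation of time, a variation that is excluded in [1].

**Theorem 1.** *For every PBCS, $\kappa T-D(T)$ is a convex function of $\log T$. Consequently,*
$$D(T)\le 2D(\tau)+\kappa\,\frac{(T-\tau)^2}{T}\qquad\text{for all }T,\tau>0. \tag{2}$$

**Theorem 2.** *Every PBCS satisfies $\Delta(T)=o(1/T)$, that is,*
$$\lim_{T\to\infty}\frac{\max_{u\in\mathcal U}\rho(C(T,u))}{\rho(A,B)^T}=1. \tag{3}$$
*If $\Delta(\tau)=0$ for some $\tau>0$, then*
$$\Delta(T)\le\frac{\kappa\tau^2}{4T^2}\qquad\text{for all }T\ge\tau/2. \tag{4}$$

The exponent in (4) cannot be improved; see Example 1 below.

**Remark 1.** By (3), the optimal value of Problem 1 always tends to $0$, $1$ or $\infty$. Thus a PBCS is GAS as soon as this value stays below a constant less than one along some unbounded sequence of final times. The discrete-time analogue of (3) is false. For the matrix units $E_{12},E_{21}$ the generalized spectral radius is one, yet all products of odd length are nilpotent. □

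### B. No better rate holds in general

**Theorem 3.** *There is an integer $n_0$ with the following property. Let $\varepsilon:(0,\infty)\to(0,\infty)$ tend to zero at infinity. Then there are a PBCS (1) in $\mathbb R^{n_0}$, with all off-diagonal entries of $A\pm B$ positive, and times $T_j\to\infty$, such that*
$$\Delta(t)\ge\frac{\varepsilon(T_j)}{T_j}\qquad\text{for all }j\text{ and all }t\in(0,T_j].$$

So $o(1/T)$ is optimal even if one may choose the best final time in $(0,T]$.

In our construction, a most destabilizing control drives an oscillator that chatters. In each round it makes infinitely many binary choices, which encode a point of $\mathbb R/\mathbb Z$. The system forces this point to advance by a fixed number $\alpha$ per round. An error in the advance costs at least a constant times its size, rather than its square, so spreading a correction over many rounds does not help. Closing up after $k$ rounds therefore costs at least a constant times $\|k\alpha\|_{\mathbb Z}$, the distance from $k\alpha$ to the integers. We then take $\alpha$ to be a Liouville number.

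## III. Proofs

### A. Proof of Thm. 1

We use Kingman's theorem [12]: if each entry of a nonnegative matrix is a log-convex function of a parameter, or is identically zero, then the same holds for its spectral radius.

Adding a multiple of $I$ to $A$ changes neither $D$ nor $\kappa$, so assume $\rho(A,B)=1$. Then $A\pm B+\kappa I$ are nonnegative. Write a control on $[0,T]$ as $u(t)=v(t/T)$, with $v$ defined on $[0,1]$. The Peano–Baker series gives
$$e^{\kappa T}C(T,u)=\sum_{k\ge0}T^kN_k(v),$$
where the matrices $N_k(v)$ are nonnegative and independent of $T$. Each entry is zero or log-convex in $\log T$. Hence $\kappa T+\log\rho(C(T,u))$ is convex in $\log T$ for fixed $v$. Its supremum over $v$, namely $\kappa T-D(T)$, is convex too.

Since $\tau$ is the geometric mean of $T$ and $\tau^2/T$,
$$2\kappa\tau-2D(\tau)\le\kappa(T+\tau^2/T)-D(T)-D(\tau^2/T).$$
As $D\ge0$, this gives (2). □

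### B. Proof of Thm. 2

If $D(\tau)=0$, then $D(k\tau)=0$ for all $k\ge1$. Applying (2) with the multiple of $\tau$ nearest to $T$ gives (4).

For (3), we combine (2) with a recurrence argument of the kind used in [6], [13]. Assume again that $\rho(A,B)=1$. Since $|B_{ij}|\le A_{ij}$ for $i\ne j$, all transition matrices share the Frobenius block triangular form of $A$. Passing to a diagonal block with generalized spectral radius one, we may assume that $e^A$ is entrywise positive.

The matrix $e^AC(t,u)$ is a transition matrix, so its spectral radius is at most one and its trace is at most $n$. The nonnegative matrices $C(t,u)$ are therefore uniformly bounded. Thus
$$\|x\|:=\sup_{t\ge0,\,u\in\mathcal U}|C(t,u)x|$$
is a norm that does not increase along trajectories. Moreover, $\max_u\|C(t,u)\|=1$ for each $t$, since otherwise $\rho(A,B)<1$.

By compactness of the set of trajectories, some trajectory stays on the unit sphere for all $t\ge0$. Such trajectories form a compact, shift-invariant set in the topology of locally uniform convergence. By Birkhoff's recurrence theorem, one of them is uniformly recurrent. Call it $x$, and call its control $u$.

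Fix a small $\delta>0$. There is $\ell$ such that every interval $[T,T+\ell]$ contains a time $\tau$ with $\|x(\tau)-x(0)\|\le\delta$. Then $\det(C(\tau,u)-I)=O(\delta)$, so $C(\tau,u)$ has an eigenvalue within $O(\delta^{1/n})$ of one. Hence $D(\tau)=O(\delta^{1/n})$, and (2) yields
$$D(T)\le O(\delta^{1/n})+\kappa\ell^2/T.$$
Let $T\to\infty$, and then $\delta\to0$. □

The rest of this section proves Thm. 3. The letter $c$ denotes positive constants that may change from line to line.

### C. From polynomial costs to spectral radii

A *cascade* is a system
$$\dot\xi_1=-\xi_1+Ku,\qquad \dot\xi_i=-\xi_i+f_i(\xi_1,\dots,\xi_{i-1})\quad(i\ge2),$$
with finitely many polynomials $f_i$. A $T$-periodic control determines a unique $T$-periodic solution. These solutions are bounded and Lipschitz, uniformly in $T$ and $u$. Hence a polynomial $L(\xi)\ge0$, evaluated along them, satisfies
$$\int_t^{t+1}L\ge c\,L(t)^2. \tag{5}$$

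**Proposition 1.** *Given a cascade and a polynomial $L\ge0$, there are $\lambda>0$ and a PBCS, with positive off-diagonal entries in $A\pm B$, such that*
$$\log\rho(C(T,u))\le-\lambda\int_0^TL\,dt \tag{6}$$
*for all $T$ and $u$, where $L$ is evaluated on the $T$-periodic solution. If the cascade has a solution on $[0,\infty)$ with $L\equiv0$, then $\rho(A,B)=1$. The dimension depends only on the number of variables and a bound on the degrees.*

The proof combines Carleman linearization [14] with a lift of an invariant polyhedral cone to an orthant; compare [15].

*Proof.* Give $\xi_1$ weight one, and give $\xi_i$ an integer weight exceeding that of every monomial in $f_i$. List all nonconstant monomials up to a weight large enough to include those of $L$. Multiply each by $\sigma^{\text{weight}}$, and collect the results in $X\in\mathbb R^M$. Then
$$\dot X=(-\Lambda+N(u))X+v(u),\qquad L=l_0+l^\top X.$$
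Here $\Lambda\ge I$ is diagonal, and $N,v$ are affine in $u$ and of size $O(\sigma)$.

For $x,s\in\mathbb R^M$, put $\bar s=\mathbf 1^\top s/M$ and consider
$$\dot x=(-\Lambda+N(u))x+v(u)\bar s,\qquad \dot s=-s+\big(\bar s-2\lambda(l_0\bar s+l^\top x)\big)\mathbf 1. \tag{7}$$
Use the coordinates $p^\pm=s\pm x$. If $N,v,\lambda$ are set to zero, then
$$\dot p^\pm=-\tfrac12(I+\Lambda)p^\pm+\tfrac12(\Lambda-I)p^\mp+\bar s\mathbf 1,$$
and all off-diagonal coefficients are at least $1/(2M)$. Choose $\sigma$, and then $\lambda$, so small that these coefficients stay positive, $|N(u)|\le1/2$, and $4M\lambda|l|\le1/3$.

Start (7) at the Perron eigenvector of $C(T,u)$. Then $Y=x/\bar s$ is $T$-periodic, and $|Y|\le M$ because $|x_i|\le s_i$. Put
$$\mu:=-\dot{\bar s}/\bar s=2\lambda(l_0+l^\top Y).$$
Then $\int_0^T\mu=-\log\rho(C(T,u))$ and $\dot Y=(-\Lambda+N)Y+v+\mu Y$. Consequently
$$\tfrac{d}{dt}|Y-X|\le-\tfrac12|Y-X|+M|\mu|.$$
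Integrating over a period gives
$$\int|\mu-2\lambda L|\le2\lambda|l|\int|Y-X|\le\tfrac13\int|\mu|.$$
Thus $\int|\mu-2\lambda L|\le\lambda\int L$, which proves (6). In particular $\rho(A,B)\le1$.

If $L\equiv0$ along a solution, then $(x,s)=(X,\mathbf1)$ solves (7) and does not tend to zero. Hence $\rho(A,B)=1$. □

**Example 1.** Take $(\frac d{dt}+1)^3y=3u$ and
$$L=(\ddot y+y)^2+(y^2+\dot y^2-1)^2.$$
The solution $y=\cos t$ gives a periodic solution of (7), so $\rho(A,B)=1$ and $\Delta(2\pi)=0$. Consider any solution of period $T\ge1$. If $y^2+\dot y^2\le1/2$ somewhere, then $\int_0^TL\ge c$ by (5). Otherwise the argument of $y-i\dot y$ has derivative $1+O(\sqrt L)$, so $\operatorname{dist}(T,2\pi\mathbb Z)^2=O(T\int_0^TL)$. In both cases (6) gives
$$\Delta(T)\ge c\,\operatorname{dist}(T,2\pi\mathbb Z)^2/T^2.\qquad\square$$

### D. A chattering oscillator

For $e\in\{0,1\}$, let
$$h_e(\theta):=\cos\theta+\tfrac e3\sin^3\theta.$$
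Let $\Gamma\subset\mathbb R^3$ be the union of the two curves $(h_e,h_e',h_e'')$. We write points of $\mathbb R^3$ as $H=(h,h',h'')$, and put $r:=h^2+h'^2-1$. Both curves pass through the *nodes* $\pm\mathbf n$, where $\mathbf n=(1,0,-1)$.

Given a binary word $e_0e_1\dots$, its *word function* equals $h_{e_k}$ on $[k\pi,(k+1)\pi]$. It is $C^2$, with a bounded third derivative. The next result is proved in the Appendix.

**Proposition 2.**

(a) *There is a polynomial $p(H)$ vanishing on $\Gamma$, with $p(H)\ge c\min\{1,\operatorname{dist}(H,\Gamma)\}^4$.*

(b) *There is a polynomial $\tilde p(h,h')\ge0$ vanishing on $\Gamma$, whose leading form is positive definite.*

(c) *There is $c_0$ such that $\psi(H):=|h''+1|-c_0(|h-1|+|h'|)$ is nonpositive on $\Gamma$.*

(d) *Let $0<\delta\le1$ and $h\in C^2[0,\Theta]$. Suppose that $|H(0)-\mathbf n|\le\delta$ and that $\operatorname{dist}(H,\Gamma)\le\delta$ throughout. Then $h$ is within $O(\delta^{1/3}(1+\Theta))$ of a word function in $C^1[0,\Theta]$.*

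**Ideal motions.** Let $\Omega>0$ be a parameter, fixed in Section III-E. Let $\nu>0$ be sufficiently small in terms of $\Omega$. For $|y|\le1$, set
$$E(y)=1+\nu y^3h(\theta),\qquad\theta=-\Omega\log|y|, \tag{8}$$
with one word function $h$ for $y>0$ and another for $y<0$. The quadratic Taylor polynomial of $E$ at $\pm1$ is $1+\nu t_\pm(y)$, where $t_\pm$ does not depend on $\nu$ or the words. For $\pm y\ge1$, let $E$ equal the polynomial
$$V_\pm(y):=1+\nu t_\pm(y)-(\pm y-1)^3.$$

The motion given by $\dot y^2=E(y)$ and $2\ddot y=E'(y)$ oscillates between simple zeros of $V_\pm$ near $\pm2$. A *round* consists of four stages:

- a *forward pass* from $y=-1$ to $y=1$;
- a *right turn* in $y\ge1$;
- a *backward pass* from $y=1$ to $y=-1$;
- a *left turn* in $y\le-1$.

An *ideal motion* is one of this kind, with the two words chosen afresh for each pass.

For small $\nu$, the first four derivatives of ideal motions are bounded by an absolute constant. So there is an absolute constant $K\ge3$ such that all of them solve
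$$(\tfrac d{dt}+1)^4y=Ku,\qquad u\in\mathcal U. \tag{9}$$
This is a cascade whose state is linearly equivalent to $(y,\dot y,\ddot y,y^{(3)})$. Its periodic solutions satisfy $|y|\le K$, and we work in this region from now on.

**Equations for ideal motions.** Define the following polynomials in the state:
$$W_0=\frac{\dot y^2-1}{\nu},\qquad W_1=\frac{3W_0-2y\ddot y/\nu}{\Omega},\qquad W_2=\frac{3\dot yW_1-y\dot W_1}{\Omega}.$$
Along any motion, wherever $y\dot y\ne0$, equation (8) with $E=\dot y^2$ defines a function $h(\theta)$. Differentiation gives
$$H=\big(W_0/y^3,\;W_1/y^3,\;W_2/(y^3\dot y)\big).$$
With $d=\deg p$ and $\tilde d=\deg\tilde p$, both even, put
$$P_0=y^{3\tilde d}\tilde p(H)+(y^3\dot y)^dp(H),$$
$$P_\pm=(\dot y^2-V_\pm)^2+(2\ddot y-V_\pm')^2+(2y^{(3)}-V_\pm''\dot y)^2.$$
These are nonnegative polynomials. They vanish on ideal passes and on ideal right and left turns, respectively. We need three facts about them.

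*Fact 1.* If $P_0\le1$, then $\dot y^2=1+O(\nu)\ge1/2$ and
$$\min\{1,\operatorname{dist}(H,\Gamma)\}^4=O(P_0|y|^{-3d}).$$
Indeed, Prop. 2(b) gives $P_0\ge c|W_0|^{\tilde d}-O(1)$ with absolute constants. The second assertion then follows from Prop. 2(a).

*Fact 2.* We have $V_+\ge1/2$ for $y\le3/2$, and $V_-\ge1/2$ for $y\ge-3/2$. Also $P_++P_-\ge c$, because $V_-'-V_+'=6y^2+6+O(\nu)$.

*Fact 3.* If $P_0\le\delta$ and $P_\pm\le\delta$, with $\delta$ small, then $|y\mp1|=O(\delta^{1/4})$.

We prove this for the upper sign; the other case is the same. Comparing $\dot y^2$ with $1$ and with $V_+$ shows that $\theta$ is as small as we wish when $\nu$ and $\delta$ are small. The point $H$ is within $O(\sqrt\delta)$ of the point $H_+(\theta)$ obtained from $E=V_+$, that is, from
$$h=y^{-3}t_+(y)-\nu^{-1}(1-e^{\theta/\Omega})^3.$$
The first term has 2-jet $\mathbf n$ at $\theta=0$, and the second has a triple zero there. So, with constants independent of $\nu$,
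$$\psi(H_+(\theta))\ge\nu^{-1}\big(c|\theta|-O(\theta^2)\big)-O(|\theta|)\ge|\theta|.$$
On the other hand, $\psi(H)\le O(\delta^{1/4})$ by Fact 1 and Prop. 2(c). This proves Fact 3.

**Reading the words.** For odd $m\ge17$, let $z_m:=e^{-2\pi m/\Omega}$. If $q$ is a linear combination of $r^2$ and $r^2h'$, then $Q=y^{m-1}q(H)$ is a polynomial in $(y,\dot y^2,\ddot y)$. Since $r$ vanishes on $h_0$, the integral of $Q\,|dy|$ over half of an ideal pass is
$$\frac1\Omega\int_0^\infty e^{-m\theta/\Omega}q\,d\theta=\sum_{k\ge0}(I_0e_{2k}+I_1e_{2k+1})z_m^k.$$
Here $I_0$ and $I_1$ are the contributions of $h_1$ on $[0,\pi]$ and $[\pi,2\pi]$. Their signs are $(+,+)$ for $q=r^2$ and $(-,+)$ for $q=r^2h'$. We can therefore choose polynomials $Q_m^a$ and $Q_m^b$ for which $(I_0,I_1)$ is $(1,0)$ and $(0,1)$, respectively.

On an ideal pass,
$$\int Q_m^a\dot y\,dt=\pm a(z_m),\qquad\int Q_m^b\dot y\,dt=\pm b(z_m), \tag{10}$$
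where the sign is that of $\dot y$. The power series $a,b$ have coefficients in $\{0,1,2\}$, and every such pair occurs.

Below, $\approx$ means equality up to $O(\eta^\beta)$. The implied constant may depend on the parameters of the construction and on $m$, but not on the motion.

**Proposition 3.** *There is an absolute constant $\beta>0$, independent of $\Omega$ and $\nu$, such that the following holds for sufficiently small $\eta_0>0$. Every periodic solution of (9) with $P_0P_+P_-\le\eta_0$ splits into rounds, whose stages have durations between two positive constants. Let $J$ be a pass together with its two adjacent turns, and suppose that $P_0P_+P_-\le\eta\le\eta_0$ on $J$. Then:*

(i) *$P_0\approx0$ on the pass, $P_+\approx0$ on the right turn, and $P_-\approx0$ on the left turn;*

(ii) *the duration and state of each turn agree with those of the ideal turn up to $O(\eta^\beta)$;*

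(iii) *there are series $a,b$ with coefficients in $\{0,1,2\}$ for which (10) holds with $\approx$, for each odd $m\ge17$.*

*Proof.* At every time, one of $P_0,P_+,P_-$ is at most $\eta_0^{1/3}$. By Facts 1 and 2, $|\dot y|\ge1/2$ whenever $|y|\le3/2$. So each visit to this strip is a monotone crossing.

The solution does visit the strip. Suppose, say, that $y>3/2$ always. At a critical point of $y$, the small factor must be $P_+$. By Facts 2 and 3 and connectedness, it is $P_+$ at all times. Then $\ddot y<0$ always, contradicting periodicity. This gives the division into rounds.

Put $\delta=\eta^{1/3}$. The closed sets $J_\star=\{t\in J:P_\star\le\delta\}$, $\star\in\{0,+,-\}$, cover $J$. By Facts 2 and 3, $J_+$ meets the other two only where $|y-1|=O(\delta^{1/4})$. Removing these times leaves two intervals, and each is contained in $J_+$ or disjoint from it. One contains the maximum of $y$, which lies in $J_+$ by Facts 1 and 2. The other contains the minimum, which does not.

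The same argument applies to $J_-$. Thus the right turn, the left turn and the pass lie in $J_+$, $J_-$ and $J_0$, respectively, apart from end pieces of duration $O(\delta^{1/4})$. Lipschitz continuity gives (i).

On a turn, $2\ddot y\approx V_\pm'(y)$, and the initial data are approximately ideal. The ideal turn leaves and returns to $y=\pm1$ transversally. Gronwall's inequality and $P_\pm\approx0$ give (ii), and with it the bounds on the durations.

For (iii), let $\delta$ now denote the error bound in (i). At both ends of the pass, $|H-\mathbf n|=O(\sqrt\delta)$. By Fact 1, $\operatorname{dist}(H,\Gamma)=O(\delta^{1/8})$ wherever $|y|\ge\delta^{1/(6d)}$. Apply Prop. 2(d) to each half of the pass, with $\Theta=O(\log(1/\delta))$. It gives word functions with error $O(\delta^{1/24}\log(1/\delta))$. The remaining part of the pass contributes $O(\delta^{1/(6d)})$ to (10). If $\eta=0$, pass to a limit using compactness of the set of words.

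All exponents in this argument are absolute, and $\beta$ can be any sufficiently small one. □

### E. Binary addition

**Proposition 4.** *For every $\gamma\ge1$ there are $\Omega>0$, a finite set $\mathcal I$ of odd integers $m\ge17$, and another such integer $m_0$, with the following property. Write $\partial_mF:=F(z_m)-F(z_{m_0})$. Every power series $F$ with integer coefficients in $[-9,9]$ satisfies*
$$\|F(1/2)\|_{\mathbb Z}=O\Big(\max_{m\in\mathcal I}|\partial_mF|^\gamma\Big).$$

*Proof.* Let $Z=[2^{-1/\gamma},2^{-1/(2\gamma)}]$. The series in question that have a nonzero constant term form a compact set of continuous functions on $Z$, and none vanishes identically. So there is $c\in(0,1)$ such that each has modulus at least $2c$ somewhere on any sufficiently fine net of $Z$. For large $\Omega$, the points $z_m$ lying in $Z$ form such a net. Let $\mathcal I$ index them, and choose $m_0$ with $z_{m_0}\le c/36$.

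The claim is trivial for constant $F$. Otherwise write $F=F(0)+z^k\tilde F$, with $k\ge1$ and $\tilde F(0)\ne0$. Then
$$\max_{m\in\mathcal I}|\partial_mF|\ge2c\,2^{-k/\gamma}-18z_{m_0}^k\ge c\,2^{-k/\gamma},$$
whereas $\|F(1/2)\|_{\mathbb Z}\le18\cdot2^{-k}$. □

This way of obtaining a Hölder exponent greater than one on a fractal set goes back to Whitney [16].

Fix $\gamma=2/\beta$, then $\Omega,\mathcal I,m_0$ as in Prop. 4, and then $\nu$. Given $\alpha\in(0,1)$ with binary digits $\alpha_k$, put $\hat\alpha(z)=\sum_{k\ge1}\alpha_kz^k$.

Let $g_\pm:=P_0P_\mp$. On ideal motions, $g_+$ vanishes outside right turns and $g_-$ vanishes outside left turns. At the extreme point of its own turn, $g_\pm\ge1/4$ by Facts 1 and 2. Let $I_+>0$ be the integral of $g_+$ over the ideal right turn.

For $m\in\mathcal I$, define
$$U_m^+=Q_m^a-Q_{m_0}^a,\qquad U_m^-=U_m^++(1-2z_m)Q_m^b-(1-2z_{m_0})Q_{m_0}^b.$$
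For a polynomial $U(y,\dot y^2,\ddot y)$, let $U|_\pm:=U(y,V_\pm,V_\pm'/2)$, a polynomial in $y$ alone. Set
$$f_m^+=(U_m^+-U_m^+|_+)\dot y,\qquad f_m^-=(U_m^--U_m^-|_-)\dot y+(\partial_m\hat\alpha)\,g_+/I_+ .$$
Note that $f_m^\pm=O(\sqrt{P_\pm})$. Extend the cascade (9) by
$$\dot G_\pm=-G_\pm+g_\pm,\qquad\dot R_m^\pm=-R_m^\pm+G_\pm f_m^\pm,$$
and let
$$L:=P_0P_+P_-+\sum_{m\in\mathcal I}\big(g_+(R_m^+)^2+g_-(R_m^-)^2\big).$$
The number of variables and the bounds on the degrees do not depend on $\alpha$.

**Proposition 5.** *This cascade has a solution on $[0,\infty)$ with $L\equiv0$. There is $c_1\in(0,1)$ such that every $T$-periodic solution satisfies*
$$\int_0^TL\ge c_1\min\{1,T\},\quad\text{or}\quad\int_0^TL\ge c_1\|k\alpha\|_{\mathbb Z}\ \text{ for some integer }k\in[c_1T,T/c_1].$$

*Proof.* Consider first an ideal motion. Let $(a_j,b_j)$ and $(\tilde a_j,\tilde b_j)$ be the series of the forward and backward passes of round $j$. Define
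$$F_j^-=a_j-\tilde a_j+\hat\alpha+(1-2z)(b_j-\tilde b_j),\qquad F_j^+=a_{j+1}-\tilde a_j.$$
Their coefficients are integers in $[-9,9]$.

Let $S_j^-$ be the time interval between the left turns of rounds $j-1$ and $j$. Let $S_j^+$ be the interval between the right turns of rounds $j$ and $j+1$. A function of $y$ times $\dot y$ integrates to zero over each of these intervals, and over each turn. Hence (10) gives
$$\int_{S_j^\pm}f_m^\pm\,dt=\partial_mF_j^\pm. \tag{11}$$
Also, along any solution with $G_\pm>0$,
$$\frac d{dt}\frac{R_m^\pm}{G_\pm}=f_m^\pm-\frac{R_m^\pm g_\pm}{G_\pm^2}. \tag{12}$$

*A solution with $L\equiv0$.* Take $a_1=0$. Given a binary series $a_j$ without constant term, there are binary digits and carries satisfying
$$a_{j,i}+\alpha_i+b_{j,i}=\tilde a_{j,i}+2b_{j,i-1}\qquad(i\ge1).$$
To find them, add finite truncations and pass to a convergent subsequence. Set $\tilde a_{j,0}=0$, $\tilde b_j=0$ and $a_{j+1}=\tilde a_j$. Then every $F_j^\pm$ is constant, so the integrals (11) vanish.

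Start this ideal motion with $G_\pm=1$. Choose the initial value of $R_m^+$ so that it vanishes on the first right turn, and that of $R_m^-$ so that it vanishes on the first left turn. By (11) and (12), they vanish on all right turns and all left turns, respectively. Thus $L\equiv0$.

*Periodic solutions.* If $L>\eta_0$ somewhere, (5) gives the first alternative. Otherwise Prop. 3 applies, and a period consists of $k$ rounds, with $k$ comparable to $T$. Assign series to each pass by Prop. 3(iii), periodically in $j$, and define $F_j^\pm$ as above. Let $\eta_j$ be the maximum of $L$ over rounds $j-1,j,j+1$, and use $\approx$ with $\eta=\eta_j$. By Prop. 3, (11) holds with $\approx$.

The function $g_\pm$ is nonnegative and Lipschitz, and it reaches $1/4$ in every round. Hence $G_\pm\ge c$ at all times. At the extreme point of either turn adjacent to $S_j^\pm$, the definition of $L$ gives $R_m^\pm\approx0$. Since $f_m^\pm\approx0$ on that turn, $R_m^\pm\approx0$ throughout it. Finally, $g_\pm\approx0$ on $S_j^\pm$. Integrating (12) over $S_j^\pm$ therefore gives
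$$\partial_mF_j^\pm=O(\eta_j^\beta)\qquad(m\in\mathcal I).$$
By Prop. 4, $\|F_j^\pm(1/2)\|_{\mathbb Z}=O(\eta_j^2)$.

At $z=1/2$ the carry terms vanish, and the sum over a period telescopes:
$$\sum_{j=1}^k\big(F_j^-(1/2)-F_j^+(1/2)\big)=k\alpha.$$
So $\|k\alpha\|_{\mathbb Z}=O(\sum_j\eta_j^2)$. The durations of the rounds are bounded below, so (5) gives $\sum_j\eta_j^2=O(\int_0^TL)$. □

### F. Proof of Thm. 3

Choose powers of two $2\le q_1<q_2<\cdots$ so that $q_{j+1}\ge4j^2q_j$ and
$$\varepsilon(T)\le\frac1{jq_j}\qquad\text{for all }T\ge\frac{q_{j+1}}{4jq_j}. \tag{13}$$
Let $\alpha=\sum_i1/q_i$ and $\delta_j=\sum_{i>j}1/q_i\le2/q_{j+1}$. Props. 1 and 5 give a PBCS with $\rho(A,B)=1$, whose dimension $n_0$ does not depend on $\alpha$. Put
$$T_j:=\frac{c_1}{2q_j\delta_j}\ge\frac{c_1q_{j+1}}{4q_j},$$
so that $T_j\to\infty$.

Let $0<t\le T_j$, and let $k\in[c_1t,t/c_1]$ be an integer. Then $k\delta_j\le1/(2q_j)$. Since $\alpha-\delta_j\in q_j^{-1}\mathbb Z$,
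$$\|k\alpha\|_{\mathbb Z}\ge k\delta_j\ge c_1t\delta_j.$$
Also $\min\{1,t\}\ge t\delta_j$. Both alternatives of Prop. 5 therefore give $\int_0^tL\ge c_1^2t\delta_j$ for every $t$-periodic solution. By (6),
$$\Delta(t)\ge\lambda c_1^2\delta_j=\frac{\lambda c_1^3}{2q_jT_j}.$$
By (13), this is at least $\varepsilon(T_j)/T_j$ for all large $j$. Discarding finitely many indices completes the proof. □

## IV. Conclusions

For every PBCS, the optimal value of Problem 1 is asymptotic to $\rho(A,B)^T$. The relative error is $O(1/T)$ if a periodic control attains the maximal growth rate. In general it can tend to zero arbitrarily slowly.

The dimension $n_0$ is very large, and the smallest dimension in which (4) fails in order of magnitude remains to be found. Our slow examples rely on chattering. It would be interesting to know whether high-order conditions such as those of [1], when they hold strictly, force a faster rate.

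## V. Appendix

*Proof of Prop. 2.* Direct calculation gives
$$h_1+h_1''=\tfrac23\sin3\theta,\quad 9h_1+h_1''=8\cos\theta+2\sin\theta,\quad 4h_1'=\cos\theta-4\sin\theta-\cos3\theta, \tag{14}$$
$$h_e'=-\sin\theta\,(1-e\sin\theta\cos\theta). \tag{15}$$

(a) Let $\theta_0=\arctan(1/4)$. By (14), $\sin3\theta$ and $\cos(\theta-\theta_0)$ are linear in $H$ on the curve $e=1$. So $\cos3(\theta-\theta_0)$ is polynomial in $H$, and so is $\cos3\theta$, because $\cos3\theta_0\ne0$. The last identity in (14) then gives $(\cos\theta,\sin\theta)=\pi_1(H)$ for a polynomial map $\pi_1$. For $e=0$, take $\pi_0(H)=(h,-h')$.

Write curve $e$ as $\Phi_e(\cos\theta,\sin\theta)$, with $\Phi_e$ polynomial. The polynomial
$$p_e=(|\pi_e(H)|^2-1)^2+|H-\Phi_e(\pi_e(H))|^2$$
vanishes on that curve. Wherever $p_e\le1/4$, the distance to the curve is $O(\sqrt{p_e})$. Take $p=p_0p_1$.

(b) As $\theta$ ranges over $\mathbb C$, the point $(h_1,h_1')$ traces an algebraic curve defined over $\mathbb R$. Its only points at infinity are $[1:\pm3i]$. So the leading form of its defining polynomial $r_1$ has no nontrivial real zero. Take $\tilde p=(rr_1)^2$.

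(c) By (15), $h'$ vanishes on $\Gamma$ only at the nodes, and these zeros are simple. Thus $|h''+1|=O(|h'|)$ near $\mathbf n$, while $|h-1|+|h'|$ is bounded below on the rest of $\Gamma$.

(d) We first check that the two curves meet only at the nodes. On the curve $e=0$ we have $h+h''=r=0$. On the curve $e=1$,
$$r=\sin^3\theta\,\big(-\tfrac43\cos\theta+\tfrac19\sin^3\theta+\sin\theta\cos^2\theta\big).$$
If $\sin3\theta=0\ne\sin\theta$, the bracket equals $\pm\frac23+\frac13\sin\theta\ne0$, as required. At the nodes the tangents are distinct, with directions $(0,-1,0)$ and $(0,-1,2)$. Thus $\Gamma$ consists of four arcs joining the nodes, and $h'$ has a constant sign on each.

Put $\sigma=\delta^{1/3}$, which we may assume small. By (15), the distance from $H$ to the nodes is $O(|h'|+\delta)$. Near a node, $|h''|\ge1/2$. So each component of $\{|h'|\le\sigma\}$ has length $O(\sigma)$ and stays within $O(\sigma)$ of one node. On leaving it, $h'$ has the sign of $h''$.

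On the following component of $\{|h'|>\sigma\}$, the point $H$ is within $\delta$ of exactly one arc, since the tangents at the nodes are distinct. By connectedness this is the same arc throughout. The sign of $h'$ shows that it is an arc leaving that node.

Define $\vartheta(\theta)$ on this arc by $h(\theta)=h_e(\vartheta(\theta))$. Since $|h_e'|\ge c\sigma$ near the points concerned, $\vartheta$ is well defined. It differs from the parameter of the nearest point of the arc by $O(\delta/\sigma)=O(\sigma^2)$. Therefore
$$h'=h_e'(\vartheta)+O(\sigma^2),\qquad \vartheta'=1+O(\sigma).$$
Near the initial node, $|h'|$ is increasing. So the component ends either at $\Theta$, or within $O(\sigma)$ of the other node after a length $\pi+O(\sigma)$.

The successive arcs define a word. There are $O(1+\Theta)$ of them, and each adds $O(\sigma)$ to the timing error. Word functions have uniformly bounded first and second derivatives, so (d) follows. □
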